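# Slack Bounds for Lexicographic POMDPs by One-Step Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the slack guarantees for discounted Lexicographic POMDPs (LPOMDPs). The main theorem of Wray and Zilberstein says that Lexicographic Value Iteration (LVI), with one-step tolerance $(1-\gamma)\delta_i$, loses at most $\delta_i$ in objective $i$. We prove it in full by a classical monotonicity argument whose induction step is one line. The same induction proves their bound for the point-based algorithm (LPBVI) directly, without comparing it to an exact solution or invoking a point-based error theorem. This second result requires that the converged values satisfy the restricted Bellman equation at the belief points, and that the slack covers an explicit sampling error. Two-state counterexamples show that the point-based bound is false if either requirement is dropped.

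## 1 Introduction

Ranked objectives arise in semi-autonomous driving [Wray *et al.*, 2015], building automation [Lesser and Abate, 2018], and robot navigation [Wray *et al.*, 2022]. In each case, a planner may give up a limited amount of one objective, its *slack*, to benefit those ranked below it. Wray and Zilberstein [2015] formalized this for partially observable problems. Their algorithms discard every action whose one-step loss exceeds a tolerance $\eta_i$. Their main theorem (their Proposition 2) shows that $\eta_i=(1-\gamma)\delta_i$ keeps the total loss within the slack $\delta_i$.

The original analysis has three layers. Convergence is quoted from earlier work. The bound for LVI is obtained by expanding Bellman's equation into nested integrals, removing them one at a time, and summing a geometric series. The bound for LPBVI is then derived from the bound for LVI, a comparison with the exact value functions, and the accumulated-error theorem of Pineau *et al.* [2006].

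Shorter routes to the exact bound are available from MDP theory. One can examine the state of greatest loss [Singh and Yee, 1994], sum advantages along a trajectory [Kakade and Langford, 2002], or use the fact that a backup is monotone and discounts constants [Blackwell, 1965; Denardo, 1967; Bertsekas, 2022]. Skalse *et al.* [2022] prove a related bound for lexicographic reinforcement learning. We follow the monotonicity route, which needs no series, no supremum over beliefs, and no fixed-point equation for the policy's value. For the exact bound alone, this is simpler than the original proof, but it is a textbook technique, and we do not claim to improve on that technique.

Our contribution is a simpler proof of the guarantees taken together. One elementary rule gives convergence and both slack bounds, and no outside theorem about MDPs or POMDPs is used. The largest gain is for LPBVI, where the only earlier argument we know is the original one. We replace its chain of reductions by one induction and a one-line inequality about $\alpha$-vectors, adapted from Lemma 1 of Pineau *et al.* [2006]. The point-based statement is false without qualification, so we prove it under two explicit hypotheses: Bellman's equation at the belief points, and enough slack to cover the sampling error.

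Section 2 fixes notation and Section 3 describes the algorithms. Section 4 contains the proofs, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Problem Definition

**Definition 1** [Wray and Zilberstein, 2015]**.** An **LPOMDP** with discount factor $\gamma\in[0,1)$ consists of:

- finite sets $S$, $A$, and $\Omega$ of states, actions, and observations
- transition probabilities $T(s,a,s')$ and observation probabilities $O(a,s',\omega)$
- rewards $R_i:S\times A\to\mathbb R$ for $i\in K=\{1,\dots,k\}$, in decreasing priority
- slacks $\delta_i\geqslant0$ for $i\in K$

Let $\triangle$ be the simplex of beliefs over $S$. If $Pr(\omega|b,a)>0$, the belief $b$ has the *successor*

$$b^{a\omega}(s')=\frac{O(a,s',\omega)\sum_s T(s,a,s')b(s)}{Pr(\omega|b,a)}.$$

A set of beliefs is *successor-closed* if it contains all successors of its members, as $\triangle$ does. Write $r_{ia}=R_i(\cdot,a)$. For a function $U$ on beliefs, define

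$$Q_i[U](b,a)=b\cdot r_{ia}+\gamma\sum_\omega Pr(\omega|b,a)\,U(b^{a\omega}).$$

The probabilities are nonnegative and sum to one. This gives the **shift rule**: for any constant $c$,

$$U\leqslant W+c\ \text{ at the successors of } b\quad\Longrightarrow\quad Q_i[U](b,a)\leqslant Q_i[W](b,a)+\gamma c. \tag{1}$$

A policy $\pi$ assigns an action to each belief. Its value $V_i^\pi$ is the limit, as $t\to\infty$, of its expected discounted reward over $t$ steps. For bounded $W^0$, the recursion

$$W^{t+1}(b)=Q_i[W^t](b,\pi(b)) \tag{2}$$

computes that $t$-step reward plus a terminal payment of size at most $\gamma^t\|W^0\|_\infty$. Hence $W^t\to V_i^\pi$. Every expectation here is a finite sum, so no measurability assumption is needed.

Finally, let $R_i^{min}$ and $R_i^{max}$ be the extreme values of $R_i$, and put

$$m_i=\frac{R_i^{min}}{1-\gamma},\qquad M_i=\frac{R_i^{max}}{1-\gamma},\qquad L_i=M_i-m_i.$$

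## 3 Solving LPOMDPs

Both algorithms work on a set $B$ of beliefs and handle one objective per *stage*. They begin with nonempty action sets $A_1(b)$, by default $A$. Stage $i$ computes a function $V_i$ and, given $\eta_i\geqslant 0$, passes on the nonempty sets

$$A_{i+1}(b)=\Big\{a\in A_i(b)\ \Big|\ \max_{a'\in A_i(b)}Q_i[V_i](b,a')\leqslant Q_i[V_i](b,a)+\eta_i\Big\}.$$

The returned action $\pi(b)$ maximizes $Q_k[V_k](b,\cdot)$ over $A_k(b)$. The sets are nested, so $\pi(b)\in A_{i+1}(b)$ for every $i\in K$.

We call stage $i$ *consistent* if

$$V_i(b)=\max_{a\in A_i(b)}Q_i[V_i](b,a)\qquad\forall b\in B. \tag{3}$$

This is Equation 2 of Wray and Zilberstein [2015] at convergence. For a consistent stage, the membership $\pi(b)\in A_{i+1}(b)$ gives

$$V_i(b)\leqslant Q_i[V_i](b,\pi(b))+\eta_i\qquad\forall b\in B. \tag{4}$$

### 3.1 Lexicographic Value Iteration

In LVI, $B$ is $\triangle$ or any other successor-closed set. Stage $i$ starts from a bounded function and repeatedly applies

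$$(H_iU)(b)=\max_{a\in A_i(b)}Q_i[U](b,a).$$

Its output $V_i$ is the limit, denoted $V_i^\eta$. We assume neither continuity nor convexity, since belief-dependent action sets can destroy both.

### 3.2 Point-Based Variants

In LPBVI, $B$ is finite and nonempty. A value function is stored as the *envelope* $U(x)=\max_{\alpha\in\Gamma}\alpha\cdot x$ of a finite set $\Gamma$ of vectors. A *backup vector* for action $a$ is obtained by choosing some $\alpha_\omega\in\Gamma$ for each $\omega$ and setting

$$\beta(s)=R_i(s,a)+\gamma\sum_{s',\omega}T(s,a,s')\,O(a,s',\omega)\,\alpha_\omega(s').$$

Maximizing over each $\alpha_\omega$ separately shows that $Q_i[U](\cdot,a)$ is the envelope of these vectors. If all entries in $\Gamma$ lie in $[m_i,M_i]$, then so do those of $\beta$.

Stage $i$ starts from the constant vector $m_i$. For each $b\in B$, an update keeps one backup vector that is best at $b$ among those of the actions in $A_i(b)$. The successive envelopes therefore satisfy

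$$U^{t+1}(b)\geqslant\max_{a\in A_i(b)}Q_i[U^t](b,a)\qquad\forall b\in B. \tag{5}$$

As in the original analysis, we consider runs in which the stages converge. The output $V_i$ is then the pointwise limit of $U^t$ on $\triangle$, denoted $V_i^{\eta B}$. If $A_i(b)$ does not depend on $b$, then (5) is an equality and the stage is automatically consistent.

The point-based value of $\pi$ comes from the same procedure with $\{\pi(b)\}$ in place of $A_i(b)$. We write $W_i^t$ for its envelopes and set $V_i^{\pi B}=\liminf_t W_i^t$, so this evaluation need not converge.

Let $\delta_B=\max_{x\in\triangle}\min_{b\in B}\|x-b\|_1$. Wray and Zilberstein prescribe

$$\eta_i=\max\{0,\ (1-\gamma)\delta_i-L_i\delta_B\}. \tag{6}$$

We also use $\rho$, the greatest $\ell_1$ distance from a successor of a point of $B$ to the set $B$. Thus $\rho\leqslant\delta_B$, and $\rho=0$ when $B$ is successor-closed. Measuring spacing only at reachable beliefs is a familiar device [Smith and Simmons, 2005].

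## 4 Theoretical Analysis

Propositions 1, 2, and 3 correspond to the propositions with the same numbers in Wray and Zilberstein [2015]. Proposition 4 adds a guarantee for executing the point-based policy. Within proofs we fix $i$ and omit it.

**Proposition 1 (Convergence).** From any bounded initial functions, each stage of LVI converges uniformly to the unique bounded solution of (3).

*Proof.* Take the stages in order, so that the current action sets are already determined. By (1), $U\leqslant W+c$ implies $HU\leqslant HW+\gamma c$. In particular, $H$ is monotone. Since $Hm\geqslant m$ and $HM\leqslant M$, the functions $H^tm$ increase to a limit $V\leqslant M$. Each $(HU)(b)$ depends continuously on finitely many values of $U$, so $HV=V$. Finally, $|U-V|\leqslant c$ implies $|H^tU-V|\leqslant\gamma^tc$, which gives both uniform convergence and uniqueness. □

Every stage of LVI is therefore consistent, and (4) holds. The main theorem now rests on one observation: a loss of $\delta$ tomorrow costs $\gamma\delta$ today, which leaves $(1-\gamma)\delta$ to spend on today's action.

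**Proposition 2 (LVI Slack Bound).** Let $\pi$ be returned by LVI and let $i\in K$. If $\eta_i=(1-\gamma)\delta_i$, then

$$V_i^\eta(b)-V_i^\pi(b)\leqslant\delta_i\qquad\forall b\in B.$$

More generally, $V_i-V_i^\pi\leqslant\delta_i$ on a successor-closed set whenever a bounded function $V_i$ and a policy $\pi$ satisfy (4) there with $\eta_i\leqslant(1-\gamma)\delta_i$.

*Proof.* Run (2) from $W^0=V$. Then $V\leqslant W^t+\delta$ for $t=0$. If this holds for $t$, then (4) and (1) give

$$V(b)\leqslant Q[V](b,\pi(b))+\eta\leqslant W^{t+1}(b)+\gamma\delta+\eta\leqslant W^{t+1}(b)+\delta.$$

So it holds for all $t$. Let $t\to\infty$. □

The starting point $W^0=V$ is also used in the original proof. Carrying the fixed bound $\delta$ through the induction is what removes the expansion and the series.

For LPBVI, successors may fall outside $B$, where the induction hypothesis says nothing. The following inequality carries the hypothesis to them.

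**Lemma 1.** Let $F$ and $G$ be envelopes of vectors with entries in $[m_i,M_i]$, or pointwise limits of such envelopes. For all $x,b\in\triangle$,

$$F(x)-G(x)\leqslant F(b)-G(b)+L_i\|x-b\|_1.$$

*Proof.* For envelopes, let $\alpha$ attain $F(x)$ and let $\beta$ attain $G(b)$. Since $\|\alpha-\beta\|_\infty\leqslant L$,

$$F(x)-G(x)\leqslant(\alpha-\beta)\cdot b+(\alpha-\beta)\cdot(x-b)\leqslant F(b)-G(b)+L\|x-b\|_1.$$

The stated inequality is preserved under pointwise limits. □

**Proposition 3 (LPBVI Slack Bound).** Let $\pi$ be returned by a convergent run of LPBVI. Suppose that stage $i$ is consistent and that

$$\eta_i+\gamma L_i\rho\leqslant(1-\gamma)\delta_i. \tag{7}$$

Then $V_i^{\eta B}(b)-V_i^{\pi B}(b)\leqslant\delta_i$ for all $b\in B$. The tolerance (6) satisfies (7) whenever $L_i\delta_B\leqslant(1-\gamma)\delta_i$, and also whenever $B$ is successor-closed.

*Proof.* Write $V=V^{\eta B}$. We show that $V\leqslant W^t+\delta+\gamma^tL$ on $B$ for all $t$. For $t=0$, this follows from $V\leqslant M$ and $W^0=m$. If it holds for $t$, then by Lemma 1 it holds at all successors of points of $B$ with an extra $L\rho$. Apply (4) and (1), followed by (5) for $W^t$ and (7):

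$$V(b)\leqslant Q[W^t](b,\pi(b))+\gamma(\delta+\gamma^tL+L\rho)+\eta\leqslant W^{t+1}(b)+\delta+\gamma^{t+1}L.$$

This completes the induction, and $t\to\infty$ gives the bound.

For the last claim, if $L\delta_B\leqslant(1-\gamma)\delta$, then $\eta+\gamma L\rho\leqslant\eta+L\delta_B=(1-\gamma)\delta$. If $\rho=0$, then (7) is immediate from (6). □

This proof uses neither Proposition 1 nor Proposition 2, and no exact value function appears in it. The range $L_i\delta_B\leqslant(1-\gamma)\delta_i$ is the entire range in which the original proof's final estimate, $(\eta_i+L_i\delta_B)/(1-\gamma)$, is at most $\delta_i$. Condition (7) is weaker, and it can be checked by listing the finitely many successors of $B$.

One may also read "the value of $\pi$" as the reward it actually earns. If $B$ is successor-closed and stage $i$ is consistent, Proposition 2 already covers this reading. Otherwise $\pi$ must be extended beyond $B$. We let $\bar\pi(x)=\pi(b)$, where $b$ is a point of $B$ nearest to $x$ in $\ell_1$ distance.

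**Proposition 4 (Execution Bound).** In a convergent run of LPBVI with tolerance (6), suppose that stage $i$ is consistent and $L_i\delta_B\leqslant(1-\gamma)\delta_i$. Then $V_i^{\eta B}(x)-V_i^{\bar\pi}(x)\leqslant\delta_i$ for all $x\in\triangle$.

*Proof.* Write $V=V^{\eta B}$. Let $b$ be the point chosen for $x$, and let $a=\pi(b)$. By Section 3.2, Lemma 1 applies to $F=V$ and $G=Q[V](\cdot,a)$. Together with (4), it gives

$$V(x)-Q[V](x,\bar\pi(x))\leqslant\eta+L\delta_B=(1-\gamma)\delta.$$

Now apply the general form of Proposition 2 on $\triangle$. □

## 5 Counterexamples

The original Proposition 3 lists neither consistency nor a lower bound on the slack among its hypotheses. We show that neither can be omitted for the update of Section 3.2, which is that of the original Equations 9 and 10.

Both examples use the tolerance (6), $\gamma=1/2$, one observation, states $s_1,s_2$, and actions $u,v$. Action $u$ earns zero in every objective. We write $e_j$ for the belief concentrated on $s_j$. Transitions do not depend on the action, so for every $U$,

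$$Q_i[U](b,v)-Q_i[U](b,u)=b\cdot r_{iv}. \tag{8}$$

**Too little slack.** Let every transition lead to $s_2$, and take

$$B=\{e_1\},\qquad r_{1v}=(0,1),\qquad r_{2v}=(-1,-1),\qquad\delta_1=\tfrac12.$$

Then $L_1=\delta_B=2$ and $\eta_1=0$. By (8), the two actions tie at $e_1$ throughout stage 1. Break the ties in favor of $v$, whose vector dominates that of $u$. The stored vector converges to $(1,2)$, the stage is consistent, and both actions survive.

Stage 2 converges to zero and selects $u$. Hence

$$V_1^{\eta B}(e_1)-V_1^{\pi B}(e_1)=1>\delta_1.$$

Truncating the tolerance at zero therefore does not protect the slack.

**An inconsistent stage.** Let the state never change. For any $N\geqslant16$, take $B=\{(1-j/N,\,j/N)\mid j=0,\dots,N\}$ and

$$r_{1v}=(0,-1),\quad r_{2v}=(\tfrac18,1),\quad r_{3v}=(-1,-1),\quad\delta_1=0,\quad\delta_2=\tfrac12.$$

Here $\rho=0$, $\delta_B=1/N$, $\eta_1=0$, and $\eta_2=1/4-2/N\geqslant1/8$, so (7) holds. Stage 1, with ties broken in favor of $u$, converges to zero. By (8), it leaves $v$ available only at $e_1$.

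In stage 2, the vector stored for $e_1$ obeys $\alpha^{t+1}=r_{2v}+\alpha^t/2$ with $\alpha^0=0$. It dominates the vector $\alpha^t/2$ stored for every other point, and it converges to $(1/4,2)$. By (8), $u$ trails $v$ at $e_1$ by $1/8\leqslant\eta_2$, so $u$ survives.

Stage 3 converges to zero and selects $u$ everywhere. Hence

$$V_2^{\eta B}(e_2)-V_2^{\pi B}(e_2)=2>\delta_2,$$

however fine the grid. The envelope has credited $e_2$ with an action that is forbidden there, so (3) fails.

In both examples the policy always plays $u$ and earns exactly zero. The failures therefore persist if $V_i^{\pi B}$ is replaced by the true return.

## 6 Conclusion

The slack guarantee for LVI follows because one backup preserves the inequality $V\leqslant W+\delta$. For a convergent run of LPBVI, the same induction applies to any consistent stage, provided the slack also pays for the sampling term $\gamma L_i\rho$. Neither argument needs an expansion of Bellman's equation or an imported error theorem. A natural next question is how to enforce consistency in a point-based solver while still sharing $\alpha$-vectors between beliefs with different action sets.
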